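# ASYMPTOTIC INDEPENDENCE OF RETRIEVAL ERRORS IN THE HOPFIELD MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the law of the set of patterns that a Hopfield network stores perfectly. With $N$ neurons and any number $M\le e^{cN}$ of patterns, this set is within total variation distance $N^{-1/4+\varepsilon}$ of the set obtained by keeping each pattern independently with an explicit probability. Up to a constant factor beyond the threshold $N/(2\ln N)$, the $M$ error counts are jointly close to independent Poisson variables. Consequences include a central limit theorem for the number of fixed patterns and the critical window in which the last of them is lost. The same results hold for one-step retrieval from corrupted inputs.

**Keywords:** Hopfield model, storage capacity, Poisson approximation, total variation, signal-to-noise analysis

## 1. Introduction

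Let $\xi^1,\dots,\xi^M$ be independent uniform elements of $\{-1,1\}^N$, stored in a Hopfield network [Ho]. Which of them are fixed points of the dynamics? Signal-to-noise analysis [WF] answers this question by treating the local fields as independent Gaussian variables. It predicts that a given pattern is fixed up to $M\approx N/(2\ln N)$, and that all patterns are fixed up to $M\approx N/(4\ln N)$.

McEliece, Posner, Rodemich and Venkatesh [MPRV] justified these predictions at loads where the expected number of wrong bits, in one pattern or in all patterns together, has a finite limit. They showed that this number is then asymptotically Poisson. Related results are in [KP, KD]. Bovier [B], using a negative association argument of Loukianova [Lou], proved that the probability of a given pattern being fixed tends to one for $M\le N/((2+\gamma)\ln N)$ and to zero for $M\ge N/((2-\gamma)\ln N)$. For $M$ proportional to $N$, Feng, Shcherbina and Tirozzi [FST] obtained exponential upper bounds on this probability.

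These results do not give the joint behaviour of the patterns once the total number of errors is large. Near $N/(2\ln N)$ there are of order $M$ errors, all produced by the same couplings. We show that the patterns nevertheless behave independently, in total variation and all $M$ at once.

Define
$$(T\sigma)_i=\operatorname{sign}\Big(\sum_{j\ne i}\sum_{\mu=1}^M\xi_i^\mu\xi_j^\mu\sigma_j\Big),\tag{1.1}$$
where $\operatorname{sign}(0)$ is given any fixed value. The fixed points of the gradient dynamics are the solutions of $T\sigma=\sigma$. Let $\bar\Phi$ be the standard Gaussian tail function, and put
$$W_\nu=\#\{i:(T\xi^\nu)_i\ne\xi_i^\nu\},\qquad \lambda=N\bar\Phi\big(\sqrt{N/M}\big).\tag{1.2}$$
We write $\pi_\lambda$ for the Poisson law with mean $\lambda$.

**Theorem 1:** *For every $\varepsilon>0$ there are $\gamma\in(0,1)$ and $c>0$ such that the following holds for all large $N$.*

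*(i) If $2\le M\le \frac{N}{(2-\gamma)\ln N}$, then*
$$d_{TV}\big(\operatorname{Law}(W_1,\dots,W_M),\ \pi_\lambda^{\otimes M}\big)\le N^{-1/4+\varepsilon},\tag{1.3}$$
*and for every $\nu$*
$$\big|e^{\lambda}\,\mathbb P[W_\nu=0]-1\big|\le N^{-3/4+\varepsilon}.\tag{1.4}$$

*(ii) If $2\le M\le e^{cN}$, then*
$$d_{TV}\big(\operatorname{Law}(1_{\{W_1=0\}},\dots,1_{\{W_M=0\}}),\ \operatorname{Bernoulli}(e^{-\lambda})^{\otimes M}\big)\le N^{-1/4+\varepsilon}.\tag{1.5}$$

**Remark:** The range in (i) extends past the threshold of [B]. At its upper end $\lambda$ grows like a power of $N$, so (1.4) gives the exact asymptotics of a stretched exponentially small probability. The constant $\gamma$ produced by the proof is small, and we do not claim that the exponents are optimal.

By (ii), the number $S$ of fixed patterns is asymptotically binomial with parameters $M$ and $p=e^{-\lambda}$. This describes the whole passage from $S=M$ to $S=0$.

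**Corollary:** *Let $t\in\mathbb R$ be fixed and let $N\to\infty$.*

*(a) If $N/M=4\ln N-3\ln\ln N+t+o(1)$, then $M-S$ converges in law to a Poisson variable with mean $e^{-t/2}/(8\sqrt{2\pi})$.*

*(b) If $N/M=2\ln N-\ln\ln N+t+o(1)$, then $p\to\exp(-e^{-t/2}/\sqrt{4\pi})$, and $(S-Mp)/\sqrt{Mp(1-p)}$ converges in law to a standard Gaussian.*

*(c) If $N/M=2\ln N-3\ln\ln N-\ln(4\pi)+t+o(1)$, then with probability tending to one, $S=N^{1-e^{-t/2}+o(1)}$ for $t>0$ and $S=0$ for $t<0$.*

*(d) If*
$$\frac NM=2\ln N-3\ln\ln N-\ln(4\pi)+\frac{\frac72\ln\ln N+t+o(1)}{\ln N},$$
*then $S$ converges in law to a Poisson variable with mean $(64\pi)^{-1/4}e^{(t+1)/2}$.*

The windows in (a) and (b) are those of [MPRV]. To our knowledge Theorem 1, the central limit theorem in (b), and parts (c) and (d) are new.

The theorem extends to one-step retrieval. Fix $0<\rho\le1$, and let $\tau^1,\dots,\tau^M\in\{-1,1\}^N$ be deterministic with $|\sum_j\tau_j^\nu-\rho N|\le2$. The corrupted version of pattern $\nu$ is $\sigma^\nu=(\tau_j^\nu\xi_j^\nu)_j$.

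**Theorem 2:** *Theorem 1 remains true with*
$$W_\nu=\#\{i:(T\sigma^\nu)_i\ne\xi_i^\nu\},\qquad\lambda=N\bar\Phi\big(\rho\sqrt{N/M}\big),$$
*and with the range $2\le M\le\frac{\rho^2N}{(2-\gamma)\ln N}$ in (i). The constants and the lower bound on $N$ depend only on $\varepsilon$ and $\rho$.*

By averaging, the $\tau^\nu$ may be random and independent of the patterns. This covers the random initial conditions of [B, Theorem 2].

The proof rests on the following observation. Adding one pattern can affect the retrieval of the others at only about $\sqrt N$ bits. Its effect is therefore determined by about $\sqrt N$ of its coordinates and overlaps. We show that conditioning on these changes the law of its own error count by a relative amount of about $N^{-3/4}$. The cost in relative entropy is about $N^{-3/2}$, which can be summed over the patterns.

Several tools are borrowed. Exposing one vector at a time in an entropy bound is used for Wishart matrices in [BG]. The Fourier analysis of many linear constraints follows the approach of [HR, FS], combined with tilting as in [BH]. Fourier transforms of the local fields appear in [FST], and inclusion–exclusion for the errors in [MPRV]. Lemma 2.1 is a uniform version of the argument of [Lou, B].

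## 2. Proofs of the theorems

We prove Theorem 2, since Theorem 1 is the case $\rho=1$, $\tau_j^\nu\equiv1$. Put
$$\beta=\rho\sqrt{N/M},\qquad L=N^{\gamma/2},\qquad k=L^3\sqrt N,\qquad r=\lceil L^2\rceil.$$
Throughout, $N$ is large in terms of $\gamma$ and $\rho$, and $c,C$ denote positive constants that may change from line to line. We write $a\prec b$ if $|a|\le L^Cb$ with a *numerical* exponent $C$, independent of $\gamma$. Only finitely many such exponents occur. We take $\gamma$ so small that all the corresponding powers $L^C$ are at most $N^{\min(\varepsilon,1/100)}$. The Euclidean norm is $|\cdot|$, and $u\cdot v=\sum_ju_jv_j$ is bilinear also for complex vectors.

Besides the inequalities of Hoeffding, Bernstein, Bonferroni, Fano and Pinsker, we use the following results.

**(F1)** Hypercontractivity [O, Chapters 9 and 11]. A polynomial $f$ of degree at most four in independent symmetric signs, or in independent standard Gaussians, satisfies $\|f\|_{L^p}\le p^2\|f\|_{L^2}$ for $p\ge2$. Hence, for any given numerical $C$, we have $f\prec\|f\|_{L^2}$ outside an event of probability $e^{-L^C}$.

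**(F2)** Concentration [Le]. A 1-Lipschitz function of independent standard Gaussians, or a convex 1-Lipschitz function of independent signs, satisfies $\mathbb P[|f-\mathbb Ef|>t]\le Ce^{-ct^2}$.

**(F3)** Kolmogorov's lower bound [LT, Lemma 8.1]. For $a>0$ there are $u_0\ge1$ and $c_0>0$ with the following property. If a sum of independent centred variables, each bounded by $b$, has variance $s^2$, and if $u_0\le u\le c_0s/b$, then the sum exceeds $us$ with probability at least $e^{-(1+a)u^2/2}$.

**(F4)** Negative association [JP]. A uniformly permuted list of numbers is negatively associated. The property is preserved by independent unions and by increasing functions of disjoint sets of variables. It implies $\mathbb P[Y_i\ge y_i\ \forall i]\le\prod_i\mathbb P[Y_i\ge y_i]$.

We also need two elementary bounds. For real $\alpha,u$ with $|\alpha|\le1$, and for $w\in\mathbb C$,
$$|\cosh(\alpha+\mathrm iu)|\le e^{\alpha^2/2-(\sin^2u)/5},\qquad|\cosh w|\le|e^{w^2/2}|\,e^{2|w|^4}.\tag{2.1}$$
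The first follows from $|\cosh(\alpha+\mathrm iu)|^2=\cosh^2\alpha-\sin^2u$. The second follows from Taylor's formula for $|w|\le1$, and from $|\cosh w|\le e^{|w|}$ otherwise.

**Proof of Theorem 2:** Bit $i$ of pattern $\nu$ is correct if $U_i^\nu>0$ and wrong if $U_i^\nu<0$, where
$$U_i^\nu=\sum_{j\ne i}\tau_j^\nu+\sum_{j\ne i}\sum_{\mu\ne\nu}\xi_i^\nu\xi_i^\mu\xi_j^\mu\sigma_j^\nu.\tag{2.2}$$
The first sum is within $3$ of $\rho N$. The second consists of $(N-1)(M-1)$ independent symmetric signs.

If $\beta^2\ge5\ln N$, Hoeffding's inequality gives $\mathbb P[W_\nu\ne0]\le N^{-3/2+o(1)}$. Also $\lambda\le N^{-3/2}$ and $M\le N$. All the assertions follow in this range.

We next treat large loads.

**Lemma 2.1:** *There is $c>0$ such that, if $\beta^2\le(2-\gamma)\ln N$ and $M\le e^{cN}$, then $\sum_\nu\mathbb P[W_\nu=0]$ and $Me^{-\lambda}$ are both at most $1/N$.*

**Proof:** It suffices to estimate the term $\nu=M$. The variables $\hat\xi_j^\mu=\xi_j^\mu\sigma_j^M$, $\mu<M$, are independent symmetric signs. Put $G_\mu=\sum_j\hat\xi_j^\mu$. At least $N/2$ sites have $\tau_i^M=1$, and at these sites
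$$U_i^M=\sum_j\tau_j^M-M+\sum_{\mu<M}G_\mu\hat\xi_i^\mu.$$
Given $G$, these variables are identically distributed and, by (F4), negatively associated. Thus, for any such $i$,
$$\mathbb P[W_M=0\mid G]\le\exp\big(-\tfrac N2\,\mathbb P[U_i^M<0\mid G]\big).$$

Let $n=\min(M,N)$ and let $\delta>0$ be a small constant. By the inequalities of Hoeffding and Bernstein, outside an event of probability $4Me^{-cn^2/N}$,
$$\max_\mu|G_\mu|\le\delta n,\qquad\Big|\sum_\mu G_\mu^2/N-(M-1)\Big|\le\delta\sqrt{Mn}.$$
Given such a $G$, the signs $\hat\xi_i^\mu$, $\mu<M$, are independent with means $G_\mu/N$. So $U_i^M$ has mean at most $(\beta+2\delta)\sqrt{NM}$ and variance $s^2\ge(1-3\delta)NM$. Its centred summands are bounded by $2\delta n$.

Choose $a$ with $(1+a)^3=1+\gamma/4$, and put $u=\max(u_0,(1+a)\beta)$. For small $\delta$ the mean is at most $us$. Moreover $2\delta nu/s\le C\delta(u_0+1)\le c_0$, because $\beta n\le\sqrt{NM}$. Hence (F3) applies and gives
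$$\mathbb P[W_M=0]\le\exp\Big(-\tfrac N2\min\big(c,e^{-(1+\gamma/4)\beta^2/2}\big)\Big)+4Me^{-cn^2/N}.$$
For $M\le N$ this is at most $2\exp(-N^{\gamma/4}/2)$, and $\lambda\ge N^{\gamma/4}$. For $M\ge N$ it is at most $5Me^{-c'N}$ with $c'>0$, and $\lambda\ge N\bar\Phi(1)$. The lemma follows. ♢

In the range of Lemma 2.1 both laws in (1.5) give mass at least $1-1/N$ to the zero vector, so (1.5) holds there. Since (1.3) implies (1.5), it remains to prove (1.3) and (1.4) when
$$(2-\gamma)\ln N\le\beta^2\le5\ln N.\tag{2.3}$$
We assume (2.3) from now on. Then $M$ is of order $N/\ln N$, and $N^{-2}\le\lambda\le Ne^{-\beta^2/2}\le L$.

Write $x=\xi^M$, and let $\mathcal F$ be generated by the other patterns. For $\mu<M$,
$$U_i^\mu=\tilde U_i^\mu+\xi_i^\mu x_i\,(x\cdot\sigma^\mu-x_i\sigma_i^\mu),\tag{2.4}$$
where $\tilde U_i^\mu$ is the quantity (2.2) for the network without $x$. Call the pair $(i,\mu)$ *pivotal* if $|\tilde U_i^\mu|\le2L\sqrt N$.

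**Lemma 2.2:** *With probability at least $1-N^{-11}$ there are at most $k$ pivotal pairs.*

**Proof:** Fix an integer $d>24/\gamma$ and distinct pairs $(i_l,\mu_l)$, $l\le d$. Condition on all $\xi_j^\nu$ for which $j$ is one of the $i_l$ or $\nu$ is one of the $\mu_l$. Let $\xi'$ list the remaining entries with $\nu<M$. Then
$$\frac{\tilde U_{i_l}^{\mu_l}}{\sqrt{NM}}=\beta+t_l-v_l\cdot\xi',\qquad v_l(j,\nu)=-\frac{\xi_{i_l}^{\mu_l}\xi_{i_l}^\nu\sigma_j^{\mu_l}}{\sqrt{NM}}.$$
Here $t_l$ and $v_l$ are determined by the conditioning, and $\sqrt{NM}\,t_l$ is, up to $O(1)$, a sum of at most $2dN$ independent signs.

Put $a=L/\sqrt M$. By Hoeffding's inequality, outside an event of probability $e^{-L}$ we have $|t_l|\le a$ and $|v_l\cdot v_{l'}-\delta_{ll'}|\le a$ for all $l,l'$. A pivotal pair then satisfies $|v_l\cdot\xi'-\beta|\le3a$. Since $\beta a\to0$ and the Fejér kernel is nonnegative,
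$$1_{\{|t|\le3a\}}\le Ca\int_{-1/a}^{1/a}(1-a|y|)\,e^{(\beta+\mathrm iy)t}\,dy.$$
The conditional probability that all $d$ pairs are pivotal is therefore at most
$$(Ca)^de^{-d\beta^2}\int_{[-1/a,1/a]^d}\prod_{j,\nu}\Big|\cosh\sum_l(\beta+\mathrm iy_l)v_l(j,\nu)\Big|\,dy.$$
All arguments of $\cosh$ are $o(1)$. By (2.1) the product is at most $\exp(d\beta^2/2+1-c|y|^2)$, so the probability is at most $(Cae^{-\beta^2/2})^d$.

Now $NMae^{-\beta^2/2}\le L^2\sqrt N$ and $(NM)^de^{-L}\to0$. Hence the $d$-th factorial moment of the number of pivotal pairs is at most $(CL^2\sqrt N)^d$. Markov's inequality gives the bound $(C/L)^d\le N^{-11}$. ♢

The main estimate is the following.

**Proposition 2.3:** *Let $A\subset\{1,\dots,M-1\}$ and $I\subset\{1,\dots,N\}$ be $\mathcal F$-measurable sets of size at most $k$. Let $\mathcal G$ be generated by $\mathcal F$, $(x\cdot\sigma^\mu)_{\mu\in A}$ and $(x_i)_{i\in I}$. With probability at least $1-2e^{-L^3}$, for all $n\ge0$,*
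$$\big|\mathbb P[W_M=n\mid\mathcal G]-\pi_\lambda(n)\big|\le L^CN^{-3/4}\pi_\lambda(n)+e^{-L^2},\tag{2.5}$$
*where $C$ is numerical.*

We first deduce the theorem. Taking expectations with $n=0$, and using $\lambda\le L$, gives (1.4).

For (1.3), let $I$ and $A$ consist of the sites and the patterns that occur in pivotal pairs. If there are more than $k$ such pairs, take $A=I=\emptyset$. Suppose that there are at most $k$ and that $\max_{\mu<M}|x\cdot\sigma^\mu|\le L\sqrt N$. By (2.4), the data in $\mathcal G$ determine $U_i^\mu$ at the pivotal pairs, while at all other pairs $U_i^\mu$ has the sign of $\tilde U_i^\mu$.

Thus $W'=(W_1,\dots,W_{M-1})$ agrees with a $\mathcal G$-measurable vector with probability at least $1-N^{-10}$. Write $\operatorname{Ent}$ for Shannon entropy. Fano's inequality gives $\operatorname{Ent}(W'\mid\mathcal G)\le N^{-8}$, and hence
$$\operatorname{Ent}(W_M\mid W')\ge\operatorname{Ent}(W_M\mid\mathcal G)-N^{-8}.\tag{2.6}$$

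Let $p_n=\mathbb P[W_M=n\mid\mathcal G]$. The relative entropy of $(p_n)$ with respect to $\pi_\lambda$ is
$$\sum_n\Big(p_n\ln\frac{p_n}{\pi_\lambda(n)}-p_n+\pi_\lambda(n)\Big).$$
Each term is at most $(p_n-\pi_\lambda(n))^2/\pi_\lambda(n)$. Under (2.5), the terms with $\pi_\lambda(n)\ge N^{-10}$ therefore contribute $\prec N^{-3/2}$. The others contribute $O(N^{-7})$, because $p_n=0$ for $n>N$ and $-\ln\pi_\lambda(n)\le N^2$ for $n\le N$. When (2.5) fails, the relative entropy is still at most $N^2$. Taking expectations and using (2.6),
$$-\mathbb E\ln\pi_\lambda(W_M)-\operatorname{Ent}(W_M\mid W')\prec N^{-3/2}.$$

The same holds with any pattern in place of the last. By the chain rule, and because conditioning reduces entropy, the relative entropy of $\operatorname{Law}(W_1,\dots,W_M)$ with respect to $\pi_\lambda^{\otimes M}$ is at most
$$\sum_\nu\Big(-\mathbb E\ln\pi_\lambda(W_\nu)-\operatorname{Ent}\big(W_\nu\mid(W_\mu)_{\mu\ne\nu}\big)\Big)\prec N^{-1/2}.$$
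Pinsker's inequality gives (1.3). This proves the theorem, given Proposition 2.3. ♢

The proof of the proposition requires three lemmas. Put
$$J_{ij}=\sum_{\mu<M}\xi_i^\mu\xi_j^\mu,\qquad B_{ij}=-\frac{J_{ij}\tau_j^M}{\sqrt{NM}}\,1_{\{i\ne j\}},\qquad X_i(x)=x_i(Bx)_i.$$
Then
$$\Big|\frac{U_i^M}{\sqrt{NM}}-(\beta-X_i)\Big|\le\frac3{\sqrt{NM}}.\tag{2.7}$$

For $\theta\in\mathbb R^A$ write $\sigma(\theta)=\sum_{\mu\in A}\theta_\mu\sigma^\mu$. Define the lattice
$$\Lambda_A=\Big\{\tfrac\pi2n:\ n\in\mathbb Z^A,\ \textstyle\sum_\mu n_\mu\text{ even}\Big\},$$
and let $\mathcal V_A$ be its Voronoi cell at the origin. This cell contains the unit ball and lies in $[-\pi/2,\pi/2]^A$. For $\theta\in\Lambda_A$, all entries of $\sigma(\theta)$ lie in $\pi\mathbb Z$. Vectors indexed by a subset are always extended by zero.

**Lemma 2.4:** *There is an event in $\mathcal F$, of probability at least $1-e^{-L^3}$, on which the following holds.*

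*(a) For all $i,l$ and all $\mu<M$,*
$$B_{il}\prec N^{-1/2},\quad(BB^T)_{il}-\delta_{il}\prec N^{-1/2},\quad\operatorname{tr}BB^T-N\prec1,\quad(B\sigma^\mu)_i\prec1,\quad\|B\|_{\rm op}\prec1.$$

*(b) For all $A$ with $|A|\le k$ and all $\theta\in\mathbb R^A$, we have $\|\sigma(\theta)\|_4\prec N^{1/4}|\theta|$.*

*(c) For all $A$ with $|A|\le k$, all sets $K$ of at most $r$ sites, all $\theta\in\mathcal V_A$, and all $y\in\mathbb R^K$ with $|y|\le N/L^2$, the vector $u=\sigma(\theta)+B^Ty$ satisfies*
$$\sum_{j\notin K}\sin^2u_j\ge c\min\big(N,\ N|\theta|^2+|y|^2\big)-kL.$$

**Proof:** (a) The first four quantities are polynomials of degree at most four, so by (F1) it suffices to bound their $L^2$ norms.

For $B_{il}$ this is immediate. Given the entries at sites $i$ and $l$, the products $J_{ij}J_{lj}$, $j\ne i,l$, are independent, with mean $J_{il}$ and second moment at most $3M^2$. So the second quantity has norm $O(M^{-1/2})$. The $J_{ij}$, $i<j$, are pairwise independent, so $\operatorname{tr}BB^T$ has variance $O(1)$, and its mean is $N+O(N/M)$. In $(B\sigma^\mu)_i$, pattern $\mu$ contributes at most $\sqrt{N/M}$, and the rest has norm at most one.

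Finally, $\|B\|_{\rm op}\le(\|\xi\|_{\rm op}^2+M)/\sqrt{NM}$, where $\xi$ is the matrix of the first $M-1$ patterns. Hoeffding's inequality on nets of the two unit spheres gives $\|\xi\|_{\rm op}\le C\sqrt N$ with probability at least $1-e^{-N}$.

(b) For a fixed unit vector $\theta$, the norm $\|\sigma(\theta)\|_4$ is a convex 1-Lipschitz function of $\xi$, with mean at most $(3N)^{1/4}$. Apply (F2) with $t=\sqrt{kL}=L^2N^{1/4}$. Then take a union bound over all $A$ and over a $\frac12$-net of each unit sphere. There are $e^{O(k\ln N)}$ choices, so the failure probability is at most $e^{-ckL}$.

(c) Fix $A,K,\theta,y$. Condition on the entries at the sites of $K$, assuming that $J_{il}\prec\sqrt N$ for distinct $i,l\in K$, as in (a). Put $d_\mu=-\sum_{i\in K}y_i\xi_i^\mu/\sqrt{NM}$. Then $\max_\mu|d_\mu|=o(1)$, and both $\sum_\mu d_\mu^2$ and $\sum_{\mu\notin A}d_\mu^2$ equal $(1+o(1))|y|^2/N$. The variables
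$$u_j=\sum_{\mu<M}\xi_j^\mu(\tau_j^\mu\theta_\mu+\tau_j^Md_\mu),\qquad j\notin K,$$
are independent. Since $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$,
$$\mathbb E\sin^2u_j\ge\tfrac12\Big(1-\prod_{\mu\notin A}\cos2d_\mu\Big)\ge c\min(1,|y|^2/N)\ge c'\,\mathbb E\sin^2(B^Ty)_j.$$

Next write $\theta=\frac\pi2n+\theta'$ with $n\in\mathbb Z^A$ and $\|\theta'\|_\infty\le\pi/4$. If $\sum n_\mu$ is odd, then $\prod\cos2\theta_\mu\le0$. If it is even, then $|\theta'|\ge|\theta|$, and the product is at most $e^{-2|\theta|^2}$. In both cases $\mathbb E\sin^2\sigma(\theta)_j\ge c\min(1,|\theta|^2)$. Combining these bounds with $\sin^2\sigma(\theta)_j\le2\sin^2u_j+2\sin^2(B^Ty)_j$ gives
$$\mathbb E\sin^2u_j\ge c\min(1,\ |\theta|^2+|y|^2/N).$$

A sum $\Sigma$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^{-\Sigma}\le e^{-\mathbb E\Sigma/2}$. Hence $\mathbb P[\Sigma<\mathbb E\Sigma/2-kL/2]\le e^{-kL/2}$. Take a union bound over $A$, $K$ and an $N^{-3}$-net of the pairs $(\theta,y)$. There are again $e^{O(k\ln N)}$ choices. Moving to the nearest point of the net changes the sum by at most one. ♢

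Fix a realization of $\mathcal F$ in this event, and with it $A$ and $I$. Let $V\theta$ be $\sigma(\theta)$ with its entries in $I$ set to zero. Part (c), with $K=\emptyset$ and $|\theta|=1$, shows that
$$|V\theta|^2\ge cN|\theta|^2\qquad(\theta\in\mathbb R^A).\tag{2.8}$$
Let $P$ be the orthogonal projection onto the range $\mathcal R$ of $V$. Let $\Pi$ be the sum of $P$ and the coordinate projection onto $I$. Conditioning on $\mathcal G$ now means conditioning on $\Pi x$.

By (2.8), $|Pv|\le|V^Tv|/\sqrt{cN}$. If $v$ is a coordinate vector $e_j$ or a row $B_i$ of $B$, then all entries of $V^Tv$ are $\prec1$, by (a) and $|I|\le k$. Consequently
$$|Pe_j|\prec N^{-1/4},\qquad|PB_i|\le|\Pi B_i|\prec N^{-1/4}.\tag{2.9}$$

Let $D_1=(B+B^T)/2$, and let $D_2$ be $B^TB$ with its diagonal set to zero. Below, $D$ stands for either matrix. Since $D$ has zero diagonal, $\Pi x\cdot D\Pi x$ has mean $\operatorname{tr}\Pi D=\operatorname{tr}PD$. Its variance is at most $4k\|D\|_{\rm op}^2$. By (F1), with probability at least $1-e^{-L^3}$,
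$$\|Px\|_\infty,\ \|BPx\|_\infty,\ \|B\Pi x\|_\infty\prec N^{-1/4},\qquad\Pi x\cdot D\Pi x-\operatorname{tr}PD\prec N^{1/4}.\tag{2.10}$$
These conditions depend only on $\Pi x$. We fix an $x$ that satisfies them, and prove (2.5) for the corresponding atom of $\mathcal G$.

We smooth the error events slightly. Put $h=L^5N^{-3/4}$, let $b$ be either of the numbers $\beta\pm2hL^2$, and set $\chi(t)=\bar\Phi((b-t)/h)$. Laplace inversion gives
$$\chi(t)=\int e^{zt-z^2/2}\,\kappa(dy),\qquad z=b+\mathrm iy,\qquad\kappa(dy)=\frac{e^{-bz+(1+h^2)z^2/2}}{2\pi z}\,dy.\tag{2.11}$$
The complex measure $\kappa$ has mass $\bar\Phi(b/\sqrt{1+h^2})$, and
$$|\kappa|(dy)\le(1+o(1))\frac{e^{-b^2/2}}{2\pi b}\,e^{-y^2/2}dy,\qquad|e^{-z^2/2}|\,|\kappa|(dy)\le e^{-h^2y^2/2}dy.\tag{2.12}$$

For $m\in\mathbb C^N$, let $\mathbb E_m$ denote summation over $x'\in\{-1,1\}^N$ with the weights $\prod_j(1+m_jx'_j)/2$. For $z\in\mathbb C^N$ put
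$$H(z,m)=e^{-z\cdot z/2}\,\mathbb E_m\exp\Big(\sum_iz_iX_i(x')\Big).$$
The next lemma replaces the conditional law of $x$ by a complex mixture of such product weights.

**Lemma 2.5:** *There are a number $Y$ with $L^5\le Y\prec1$ and a complex measure $\omega$ on $\mathbb C^N$, of mass one and total variation at most two, with the following properties. Every $m$ in the support of $\omega$ satisfies*
$$m_j=\pm1\ \ (j\in I),\qquad m_j\prec N^{-1/4}\ \ (j\notin I),\qquad\|Bm\|_\infty\prec N^{-1/4},\qquad m\cdot Dm\prec N^{1/4}.\tag{2.13}$$
*For every set $K$ of at most $r$ sites, with $z=(b+\mathrm iy_i)_{i\in K}$,*
$$\Big|\mathbb E\Big[\prod_{i\in K}\chi(X_i)\,\Big|\,\mathcal G\Big]-\int\!\!\int_{[-Y,Y]^K}H(z,m)\,\kappa^{\otimes K}(dy)\,\omega(dm)\Big|\le e^{-L^4}.\tag{2.14}$$

**Proof:** Let $\mathbb E'$ be the uniform average over sign vectors $x'$ that agree with $x$ on $I$. Let $\mathsf g$ be the standard Gaussian measure on $\mathcal R$. Put $\eta=Px$, and for $\zeta=V\theta$ put $w=\eta+\mathrm i\zeta$. Define
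$$Z(f)=\int_{V\mathcal V_A}e^{-w\cdot w/2}\,\mathbb E'\big[f(x')e^{w\cdot x'}\big]\,\mathsf g(d\zeta).$$
We have
$$-\tfrac12w\cdot w+w\cdot x'-\tfrac12|\zeta|^2=\tfrac12|\eta|^2+\eta\cdot(x'-x)+\mathrm i\,\theta\cdot V^T(x'-x).$$
The function $\theta\mapsto e^{\mathrm i\theta\cdot V^T(x'-x)}$ is a character of $\mathbb R^A/\Lambda_A$. Its integral over $\mathcal V_A$ vanishes unless $Px'=Px$, and in that case $\eta\cdot(x'-x)=0$. Hence $\mathbb E[f\mid\mathcal G]=Z(f)/Z(1)$.

For $f=\prod_{i\in K}\chi(X_i)$, formula (2.11) gives
$$Z(f)=\iint\Psi\,\mathsf g(d\zeta)\,\kappa^{\otimes K}(dy),\qquad\Psi=e^{-w\cdot w/2-z\cdot z/2}\,\mathbb E'e^{w\cdot x'+\sum_iz_iX_i(x')}.$$
Condition on $(x'_i)_{i\in K}=s$, and put $a_j=\sum_{i\in K}z_is_iB_{ij}$. The last expectation becomes
$$\exp\Big(\sum_{j\in I\cup K}(w_j+a_j)x'_j\Big)\prod_{j\notin I\cup K}\cosh(w_j+a_j).\tag{2.15}$$
The real part of $w+a$ is $\alpha=\eta+bB^Ts$. By Lemma 2.4(a) and (2.10), and since $\eta$ vanishes on $I$,
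$$\|\alpha\|_\infty\prec N^{-1/4},\qquad\sum_{j\in I\cup K}|\alpha_j|\prec1,\qquad|\alpha|^2-|\eta|^2\prec1.\tag{2.16}$$
All estimates below are uniform in $s$.

*The region $N|\theta|^2+|y|^2>kL^2$.* Let $u=\operatorname{Im}(w+a)$. By (2.1), (2.12) and (2.16), the integrand with respect to $d\zeta\,dy$ has modulus at most
$$\exp\Big(L^C-\tfrac12h^2|y|^2-\tfrac15\sum_{j\notin I\cup K}\sin^2u_j\Big).$$
If $|y|\le N/L^2$, the last sum is at least $ckL^2$, by Lemma 2.4(c) applied to $(s_iy_i)_{i\in K}$. Otherwise $h^2|y|^2\ge kL^3$. In both cases the integrand is at most $\exp(-ckL^2-h^2|y|^2/4)$. The volume of $V\mathcal V_A$ is at most $(\pi\sqrt N)^k$, and $\int e^{-h^2|y|^2/4}dy\le N^r$. So this region contributes at most $e^{-k}$.

*The region $N|\theta|^2+|y|^2\le kL^2$.* Here $|\theta|\prec N^{-1/4}$ and $\|z\|_1\prec N^{1/4}$. Lemma 2.4 and (2.10) give
$$\|w\|_4\prec1,\qquad|w|\prec N^{1/4},\qquad\|a\|_\infty\prec N^{-1/4},\qquad a\cdot a-z\cdot z\prec1.$$
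In particular $\|w+a\|_4\prec1$. Since $w$ vanishes on $I$, also $\sum_{j\in I\cup K}|w_j+a_j|^2\prec1$. By (2.9) we have $|(Bw)_i|\le|PB_i|\,|w|\prec1$, so $w\cdot a\prec1+|y|$. The second bound in (2.1), applied to (2.15), now yields $|\Psi|\le\exp(L^C(1+|y|))$. We can therefore fix $Y=L^{C_0}$, with a numerical $C_0\ge5$, such that throughout this region
$$|\Psi|\le e^{Y+|y|^2/4},\qquad\|w\|_4^4\le Y.\tag{2.17}$$

*Restriction to typical $\zeta$.* By (F1), (F2) and (2.9), outside a set of $\mathsf g$-measure $e^{-5Y}$,
$$|\zeta|^2\le kL,\qquad\|\zeta\|_\infty,\ \|B\zeta\|_\infty\prec N^{-1/4},\qquad\zeta\cdot D\zeta-\operatorname{tr}PD\prec N^{1/4},\qquad\zeta\cdot D\Pi x\prec N^{1/4}.\tag{2.18}$$
The exponents here depend on $C_0$, which is already fixed.

On the convex set defined by the bound on $\|\zeta\|_\infty$, put
$$R(\zeta)=\sum_j\big(\ln\cosh w_j-w_j^2/2\big).$$
Since $\tanh w_j-w_j\prec N^{-3/4}$, this function has Lipschitz constant $\prec N^{-1/4}$. Extend its real and imaginary parts to Lipschitz functions on $\mathcal R$, and apply (F2). We obtain a set $\Gamma$ with $\mathsf g(\Gamma)\ge1-e^{-4Y}$ on which (2.18) holds and $R$ is within $1/10$ of a constant.

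By (2.8), the set $\Gamma\times[-Y,Y]^K$ lies in the second region. Thus $|R|\le\|w\|_4^4\le Y$ on $\Gamma$, and $Z_0=\int_\Gamma e^R\,d\mathsf g$ satisfies
$$|Z_0|\ge\tfrac12\int_\Gamma|e^R|\,d\mathsf g\ge\tfrac14e^{-Y}.$$
By (2.12) and (2.17), restricting the integral for $Z(f)$ to $\Gamma\times[-Y,Y]^K$ changes it by at most
$$e^{-k}+e^Y2^{r/2}\big(e^{-4Y}+2re^{-Y^2/4}\big)\le e^{-2Y}.$$

On this set $\Psi=e^{R(\zeta)}H(z,m)$, where $m_j=x_j$ on $I$ and $m_j=\tanh w_j$ off $I$. Let $\omega$ be the image of $Z_0^{-1}1_\Gamma e^R\,d\mathsf g$ under $\zeta\mapsto m$. The case $K=\emptyset$ gives $|Z(1)-Z_0|\le e^{-2Y}$. Since $0\le Z(f)/Z(1)\le1$, the left side of (2.14) is at most $2e^{-2Y}/|Z_0|\le8e^{-Y}$.

Finally, $|m-\Pi x-\mathrm i\zeta|\prec N^{-1/4}$ and $|\Pi x+\mathrm i\zeta|\prec N^{1/4}$. So (2.13) follows from (2.10) and (2.18). In $m\cdot Dm$ the two terms $\operatorname{tr}PD$ cancel, because $\mathrm i^2=-1$. ♢

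Put $q=\kappa([-Y,Y])$. This number is real. Since $b-\beta\prec N^{-3/4}$ and $Y\ge L^5$, we have
$$\frac{Nq}{\lambda}-1\prec N^{-3/4},\qquad|\kappa|(\mathbb R)\le2q.\tag{2.19}$$
Write $z_{K'}$ for the restriction of $z$ to $K'$, and define
$$\Delta_K(z,m)=\sum_{K'\subset K}(-1)^{|K\setminus K'|}H(z_{K'},m),\qquad\phi_K=\int\!\!\int_{[-Y,Y]^K}\Delta_K(z,m)\,\kappa^{\otimes K}(dy)\,\omega(dm).$$
Then $\phi_\emptyset=1$. By Möbius inversion, the double integral in (2.14) equals
$$\sum_{K'\subset K}q^{|K\setminus K'|}\phi_{K'}.\tag{2.20}$$

**Lemma 2.6:** *There is $0<\epsilon_N\prec N^{-1/4}$ such that the sums $\phi^{(d)}=\sum_{|K|=d}\phi_K$ satisfy*
$$|\phi^{(d)}|\le\frac{\lambda^d}{d!}\,\epsilon_N^{\max(d,3)}\qquad(1\le d\le r).$$

**Proof:** Fix $m$ as in (2.13). Then $\|m\|_\infty\le1$, $|m|^2\prec N^{1/2}$ and $\|m\|_1\prec N^{3/4}$. Put
$$Q_{il}=\sum_jB_{ij}B_{lj}(1-m_j^2)-\delta_{il}.$$
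By Lemma 2.4(a), $Q_{il}\prec N^{-1/2}$.

Let $|K|\le r$, and let $z\in\mathbb C^K$ be arbitrary with $\ell=\|z\|_1\le N^{1/4}$. As before put $a_j=\sum_{i\in K}z_is_iB_{ij}$, so that $a_j\prec\ell N^{-1/2}$. Summing over the coordinates outside $K$ gives
$$H(z,m)=\sum_{s\in\{-1,1\}^K}e^{\Theta(s)}\prod_{i\in K}\frac{1+m_is_i}2,$$
where
$$\Theta(s)=\sum_{j\in K}a_js_j+\sum_{j\notin K}\ln(\cosh a_j+m_j\sinh a_j)-\frac{z\cdot z}2.$$
The logarithm equals $m_ja_j+\frac12(1-m_j^2)a_j^2+O(|m_j||a_j|^3+|a_j|^4)$. Therefore $\Theta=\Theta_1+\Theta_2+\Theta_3$, with
$$\Theta_1=\sum_{i\in K}s_iz_i(Bm)_i,\qquad\Theta_2=\sum_{i,l\in K}s_is_l\big(z_iB_{il}+\tfrac12z_iz_lQ_{il}\big),$$
$$\Theta_3\prec\ell N^{-1/2}\max_{j\in K}|m_j|+\ell^2N^{-1}+\ell^3N^{-3/4}.$$
In particular $\Theta\prec\ell N^{-1/4}$. Hence $|H(z,m)|\le2^{|K|+1}$ whenever $\ell\le N^{1/4}L^{-C}$, for a suitable numerical $C$.

Now let $z_i=b+\mathrm iy_i$ with $|y_i|\le Y$, so that $\ell\prec1$. The entire function $\Delta_K(\cdot,m)$ vanishes whenever one of its coordinates in $K$ does. So $t\mapsto\Delta_K(tz,m)$ has a zero of order at least $|K|$ at the origin. It is bounded by $2\cdot4^{|K|}$ on a disc of radius $N^{1/4}L^{-C}$. The Schwarz lemma and (2.19) give
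$$|\phi_K|\le(qL^CN^{-1/4})^{|K|}.\tag{2.21}$$
This proves the lemma for $d\ge3$. For $d=1,2$, it shows that the sets $K$ meeting $I$ contribute $\prec\lambda^dN^{-3/4}$, since they form a fraction $\prec N^{-1/2}$ of all sets.

Suppose then that $|K|\le2$ and $K\cap I=\emptyset$. We have $m_i\prec N^{-1/4}$ on $K$, and $\Theta_n\prec N^{-n/4}$ for $n=1,2,3$. Expand to second order and average over $s$, using $B_{ii}=0$. This gives
$$H(z,m)-1-\sum_{i\in K}\psi_i(z_i)\prec N^{-3/4},\qquad\psi_i(z)=z\,m_i(Bm)_i+\tfrac12z^2\big(Q_{ii}+(Bm)_i^2\big).$$
For $|K|=2$ the constant and the terms $\psi_i$ cancel in $\Delta_K$. Thus $\Delta_K\prec N^{-3/4}$, which settles $d=2$.

For $d=1$ we use cancellation between the sites. By (2.13) and Lemma 2.4(a),
$$\sum_{i=1}^N\psi_i(z)=z\,m\cdot D_1m+\tfrac12z^2\big(\operatorname{tr}BB^T-N+m\cdot D_2m\big)\prec N^{1/4}.$$
The terms with $i\in I$ are each $\prec N^{-1/4}$, so removing them preserves this bound. Hence $\sum_{i\notin I}\phi_{\{i\}}\prec qN^{1/4}\prec\lambda N^{-3/4}$. ♢

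**Proof of Proposition 2.3:** Let $g_1,\dots,g_N$ be independent standard Gaussians, independent of the patterns. Put
$$W^{(b)}=\#\{i:X_i+hg_i>b\}.$$
Its conditional binomial moments are
$$s_l=\mathbb E\Big[\binom{W^{(b)}}l\,\Big|\,\mathcal G\Big]=\sum_{|K|=l}\mathbb E\Big[\prod_{i\in K}\chi(X_i)\,\Big|\,\mathcal G\Big].$$
Define a polynomial $F$ and numbers $s_l^*$ by
$$F(t)=\sum_{d=0}^r\phi^{(d)}(t-1)^d(1-q+qt)^{N-d}=\sum_ls_l^*(t-1)^l,$$
where $\phi^{(0)}=1$. By (2.14) and (2.20), $|s_l-s_l^*|\le N^re^{-L^4}$ for $l\le r$. By Lemma 2.6 and $Nq\le2\lambda$, we have $|s_l^*|\le(3\lambda)^l/l!$ for all $l$.

Bonferroni's inequalities give, for $n<r$,
$$\Big|\mathbb P[W^{(b)}=n\mid\mathcal G]-\sum_{l=n}^{r-1}(-1)^{l-n}\binom lns_l\Big|\le\binom rns_r.$$
Since $\lambda\le L$ and $r\ge L^2$, we have $\sum_{l\ge r}(6\lambda)^l/l!\le e^{-3L^2}$. So $\mathbb P[W^{(b)}=n\mid\mathcal G]$ is within $e^{-2L^2}$ of the coefficient of $t^n$ in $F$. Also $\mathbb P[W^{(b)}\ge r\mid\mathcal G]\le s_r\le e^{-2L^2}$, and $\pi_\lambda([r,\infty))\le e^{-2L^2}$.

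By (2.19), for $n,d\le r$ the coefficient of $t^n$ in $(1-q+qt)^{N-d}$ equals $\pi_\lambda(n)$ up to a relative error $\prec N^{-3/4}$. Moreover $\pi_\lambda(n-l)\le(r/\lambda)^l\pi_\lambda(n)$ for $l\le n\le r$. The terms of $F$ with $d\ge1$ therefore contribute at most
$$2\pi_\lambda(n)\sum_{d=1}^r|\phi^{(d)}|\Big(1+\frac r\lambda\Big)^d\le2\pi_\lambda(n)\sum_{d\ge1}(\lambda+r)^d\epsilon_N^{\max(d,3)}\prec N^{-3/4}\pi_\lambda(n).$$
Thus, for every set $E$ of nonnegative integers,
$$\big|\mathbb P[W^{(b)}\in E\mid\mathcal G]-\pi_\lambda(E)\big|\le L^CN^{-3/4}\pi_\lambda(E)+(r+2)e^{-2L^2}.\tag{2.22}$$

It remains to remove the smoothing. If $\max_i|g_i|\le L^2$, then (2.7) gives
$$W^{(\beta+2hL^2)}\le W_M\le W^{(\beta-2hL^2)}.$$
The condition on the $g_i$ fails with probability at most $2Ne^{-L^4/2}$. So (2.22) holds for $W_M$, with $r+3$ in place of $r+2$, whenever $E$ is an upper or a lower tail.

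Write $\{n\}$ as a difference of two consecutive lower tails if $n\le\lambda$, and of two consecutive upper tails if $n>\lambda$. Since $\pi_\lambda(l+1)/\pi_\lambda(l)=\lambda/(l+1)$, each of these tails has Poisson mass at most $(\lambda+1)\pi_\lambda(n)$. This proves (2.5) on the events of Lemma 2.4 and (2.10). ♢

**Proof of the Corollary:** Take $\varepsilon=1/8$ in Theorem 1. By (1.5) we may replace $S$ by a binomial variable with parameters $M$ and $p=e^{-\lambda}$. With $\beta^2=N/M$,
$$\lambda=\frac{Ne^{-\beta^2/2}}{\beta\sqrt{2\pi}}\big(1-\beta^{-2}+O(\beta^{-4})\big).$$
In case (a) this gives $M\lambda\to e^{-t/2}/(8\sqrt{2\pi})$. In case (b) it gives $\lambda\to e^{-t/2}/\sqrt{4\pi}$. In case (c) it gives $\lambda\sim e^{-t/2}\ln N$, so that $Mp=N^{1-e^{-t/2}+o(1)}$. In case (d),
$$\lambda=\ln N-\ln\ln N+\tfrac14\ln(4\pi)-\tfrac12(t+1)+o(1),$$
and $M\sim N/(2\ln N)$, so that $Mp\to(64\pi)^{-1/4}e^{(t+1)/2}$. The assertions now follow from the classical limit theorems for the binomial law. ♢
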